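# Topology-Free Regret for Distributed Online Convex Optimization with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed online convex optimization in which each of $N$ agents broadcasts one compressed vector per round. For compression ratio $\omega$ and spectral gap $\delta$, the best known regret is $\tilde O(\omega^{-1/2}\delta^{-1/4}N\sqrt T)$. This is optimal when the adversary also decides which agent receives which data. We show that the graph disappears from the bound once arbitrary adversarial data streams are placed on the nodes by a single random permutation. On every connected graph, with high probability, all agents have regret $\tilde O(\omega^{-1/2}N\sqrt T)$ for convex losses and $\tilde O(\omega^{-1}N)$ for strongly convex losses. The losses need not be smooth or similar, no loss function is transmitted, and there is no burn-in period. The same rates hold in open loop, where senders never see the output of their possibly biased compressors. Lower bounds match both rates up to logarithmic factors.

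## 1 Introduction

Agents that learn a common model from separate data streams can save communication by shortening their messages or by using a sparser network. Existing regret bounds charge a polynomial price for each saving, and the two prices multiply.

In distributed online convex optimization (DOCO), there are $N$ streams of convex losses $(f_i^t)_{t\le T}$ on a convex set $\mathcal K\subset\mathbb R^d$, one at each node of a graph. In round $t$, node $j$ plays $x_j^t\in\mathcal K$, receives the current loss of its own stream, and sends a message to its neighbors. It is evaluated on the losses of the whole network:

$$
\mathrm R(j,T)=\sum_{t=1}^T\sum_{i=1}^N f_i^t(x_j^t)-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^N f_i^t(x). \tag{1}
$$

Tu et al. [1] proved that sublinear regret is possible when all messages pass through an $\omega$-contracted compressor. They left open the impact of topology sparsity, and the use of schemes other than difference compression. Later work [2, 3, 4] reduced the regret to $\tilde O(\omega^{-1/2}\delta^{-1/4}N\sqrt T)$ and proved a matching lower bound. By these results, a ring is worse than a complete graph by a factor $\sqrt N$.

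The lower bound puts all informative losses far from one agent, so it requires the data to be arranged against the wiring. In the experiments of [1], each agent holds a single class of data, but the graph is generated at random. An overlay network can likewise be wired in a random order. This raises the question

> *whether a sparse network costs anything when the data are adversarial and every message is compressed, but the wiring is chosen independently of the data.*

**Contributions** We show that it costs at most logarithmic factors.

- We give an algorithm, DC-DORP, whose regret does not depend on the spectral gap, the diameter, or the degrees (Theorem 1). The main obstacle is that one permutation must serve for all $T$ rounds. Ordinary iterates, and their compression errors, gradually reveal it to the loss functions. We prevent this using only compressed vectors.
- We show that feeding back the compression error is unnecessary (Theorem 2). An open-loop scheme attains the same rates for every $\omega$-contracted compressor. It also attains a nearly optimal convex rate under adversarial placement.
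- We prove lower bounds under random placement on every graph (Theorem 3). They determine the minimax regret up to logarithmic factors.

Table 1: Regret bounds under full information. Our $\tilde O$ hides a fixed but large power of $\ln(NdT/\varepsilon)$, where $\varepsilon$ is the failure probability.

| Source | Placement | Convex losses | Strongly convex losses |
|---|---|---|---|
| Upper bound [4] | adversarial | $\tilde O(\omega^{-1/2}\delta^{-1/4}N\sqrt T)$ | $\tilde O(\omega^{-1}\delta^{-1/2}N\ln T)$ |
| Lower bound [2] | adversarial | $\Omega(\omega^{-1/2}\delta^{-1/4}N\sqrt T)$ | $\Omega(\omega^{-1}\delta^{-1/2}N\ln T)$ |
| Theorems 1, 2 | random | $\tilde O(\omega^{-1/2}N\sqrt T)$ | $\tilde O(\omega^{-1}N)$ |
| Theorem 3 | random | $\Omega(\omega^{-1/2}N\sqrt T)$ | $\Omega(\omega^{-1}N)$ |

**Related Work** Wan et al. [5] found the optimal dependence on $\delta$ for exact communication, and [2, 3, 4] extended this line to compression. In offline optimization, Neglia et al. [6] observed that splitting data at random reduces the effect of the topology. Le Bars et al. [7] related convergence to the heterogeneity of neighborhoods. Neither work treats adversarial streams. Shamir [8] analyzed variance reduction after a single shuffle for least squares, and noted that for general losses his analysis covers only condition numbers up to the square root of the sample size.

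Difference compression comes from [9, 10], and we use the repeated form of [11]. Extrapolation compression [9] is open-loop, but its analysis assumes unbiased noise. Our open-loop scheme instead uses random rotations, as in distributed mean estimation [12].

Our solver combines several known devices: the accelerated proximal point method [13], the gradient-corrected subproblems of DANE [14], and leave-one-out stability [15]. Alternating acceleration with subsampling follows recursive Laplacian solvers [16]. Rounding to a randomly shifted grid, so that the same randomness can be reused, is due to Saks and Zhou [17] and also underlies replicable learning [18].

## 2 Full Information Feedback

This section describes the model, the algorithm, and its guarantees. Each node sees its whole loss function after playing and may store it. Local computation is unrestricted.

**Graph** The network is $\mathcal G=(\mathcal V,\mathcal E)$, with $|\mathcal V|=N\ge2$.

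**Assumption 1.** *$\mathcal G$ is undirected, connected, and known to the nodes.*

**Compressor** In each round, each node chooses one vector $y\in\mathbb R^d$ and broadcasts $Q(y)$ to its neighbors. In this section the sender also sees $Q(y)$.

**Assumption 2.** *For some $\omega\in(0,1]$, we have $\mathbb E\|Q(y)-y\|^2\le(1-\omega)\|y\|^2$ conditionally on $y$ and on the past.*

**Placement** The streams are arbitrary. Only their positions are random.

**Assumption 3.** *The streams are fixed in advance. They are assigned to the nodes by one uniformly random bijection, which never changes.*

The results therefore also cover exchangeable streams, such as clients drawn independently from a population. No bound on heterogeneity is imposed.

### 2.1 Algorithm design

We translate and rescale so that $0\in\mathcal K$, the diameter of $\mathcal K$ is at most $1$, and the losses are $1$-Lipschitz. Fix a spanning tree of $\mathcal G$ and a failure probability $\varepsilon\in(0,1)$. For a sufficiently large absolute constant $Z_0$, put

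$$
\begin{gathered}
Z=Z_0NdT^2/\varepsilon,\quad \ell=\lceil\log_2Z\rceil,\quad m=32\ell^2,\quad B=2^{16}m^6,\quad J=2m^2\sqrt B,\\
r=\lceil3m/\omega\rceil,\qquad \Lambda=4J\ell^3r,\qquad \Gamma=60e^5m^4\ell^2\Lambda=O(\ell^{25}/\omega).
\end{gathered}\tag{2}
$$

The algorithm uses three tools.

*Slots.* To convey $y$, a node starts from the replica $\hat y=0$. For $r$ rounds it broadcasts $Q(y-\hat y)$, which it and its neighbors add to $\hat y$. We call these rounds a slot. On a rooted subtree of height $h$, it takes $h$ slots to broadcast a vector from the root, and $h$ slots to gather a sum there.

*Rounding.* $\mathrm{Round}_\gamma$ rounds to the nearest point of $(\gamma/\sqrt d)(\mathbb Z^d+u)$, where $u$ is a fresh uniform shift in $[0,1)^d$. It moves a vector by at most $\gamma/2$.

*Weights.* A chain of draws has a population $U$ and node sets $U\supseteq A_1\supseteq\dots\supseteq A_k$, with $k\le m$. In draw $e$, each node of $A_e$ selects itself independently with probability $1/(2m)$. Let $b_{i,e}$ indicate selection, with $b_{i,e}=0$ outside $A_e$. Let $p_{i,e}$ be the probability that a uniformly random node of $U$ is selected in draw $e$, given that its earlier indicators are $b_{i,1},\dots,b_{i,e-1}$. Node $i$ takes the Horvitz–Thompson weight $\theta_i=b_{i,e}/p_{i,e}$. If $A_e=U$, no draw is made and all weights equal $1$.

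The first component computes a proximal point on a rooted subtree $A$. A family $\varphi=(\varphi_i)_{i\in A}$ is *$n$-regular* if each $\varphi_i:\mathbb R^d\to\mathbb R$ is convex, $(n/|A|)$-smooth, and $(Zn/|A|)$-Lipschitz. Write

$$
\mathrm{prox}(\varphi,c)=\arg\min_{x\in\mathcal K}\ \sum_{i\in A}\varphi_i(x)+\tfrac12\|x-c\|^2 .
$$

---

**Algorithm 1** Recursive proximal solver (vector variables are kept at the root)

**Prox**$(A,n,\varphi,c,\gamma)$

1. Set $c\leftarrow\mathrm{Round}_\gamma(c)$. If $|A|=1$, return $\mathrm{Round}_\gamma(\mathrm{prox}(\varphi,c))$.
2. Set $x=v=0$ and $q=B^{-1/2}$. Repeat $2m\sqrt B$ times:
   - $y\leftarrow(x+qv)/(1+q)$;
   - $x'\leftarrow$ **Step**$(A,n,\varphi/B,(c+(B-1)y)/B,\gamma Z^{-10})$;
   - $v\leftarrow x+(x'-x)/q$, and then $x\leftarrow x'$.
3. Return $\mathrm{Round}_\gamma(x)$.

**Step**$(A,n,\varphi,c,\gamma)$

1. Set $n'=\lceil32mn/B\rceil$ and $z=0$. Let $A'$ consist of the $\min\{n',|A|\}$ nodes of $A$ nearest the root. Start a new chain with population $A$.
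2. Repeat $m$ times:
   - draw weights $\theta$ from $A'$;
   - broadcast $z$ in $A$ and gather $c'=c-\sum_{i\in A}(1-\theta_i)\nabla\varphi_i(z)$;
   - $z\leftarrow$ **Prox**$(A',n',(\theta_i\varphi_i)_{i\in A'},c',\gamma Z^{-10})$.
3. Return $\mathrm{Round}_\gamma(z)$.

---

Most of the work takes place in small subtrees near the root. Each call solves its problem far more accurately than the grid on which it answers. Its answer is therefore, with high probability, the rounded exact solution. It then depends neither on the compression errors nor on where the streams lie within $A$.

To handle nonsmooth losses, suppose each stream has a convex $L$-Lipschitz function $H_i$ on $\mathcal K$. Let a subtree $C$ hold weights $\theta$ drawn with population $\mathcal V$. The routine **Estimate**$(C,n,\theta,H,L,c,\lambda)$ sets

$$
h_i(x)=\min_{y\in\mathcal K,\ y'\in\mathbb R^d}\Big\{H_i(y)+L\|y-y'\|+\frac{\lambda n}{8m}\|x-y'\|^2\Big\},\qquad \varphi_i=\frac{\theta_ih_i}{N\lambda}. \tag{3}
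$$

It runs **Prox**$(C,n,\varphi,c,1/Z)$ and broadcasts the result in $C$. Its target is

$$
c^\circ=\arg\min_{x\in\mathcal K}\ \frac1N\sum_{i=1}^NH_i(x)+\frac\lambda2\|x-c\|^2. \tag{4}
$$

The second component recurses on time intervals.

---

**Algorithm 2** Distributed Online Recursive Proximal Method with Difference Compression (DC-DORP)

**Learn**$(I,C,c,\lambda)$, where $I$ is an interval of rounds and each node of the subtree $C$ has a copy of $c$

1. If $|I|\le\Lambda$, each node plays the projection of its copy onto $\mathcal K$ throughout $I$, and the call ends.
2. Set $n=\lfloor|I|/\Lambda\rfloor$. If $|C|\ge n$, split $C$ into subtrees of size at least $n$ and height less than $n$ (Lemma 2). Each continues separately and is again called $C$.
3. Draw weights $\theta$ from $C$ with population $\mathcal V$, continuing the chain of the enclosing calls.
4. Cut $I$ into consecutive intervals $I_1,I_0,I_2$, where $|I_0|=\lceil|I|/\ell^2\rceil$ and $|I_1|,|I_2|$ differ by at most one. Set $\lambda_0=\lambda/\ell$, $\lambda_1=(1-1/\ell)\lambda$, and $\lambda_2=(1-1/\ell)\lambda_1$.
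5. Run **Learn**$(I_1,C,c,\lambda_1)$.
6. Run **Learn**$(I_0,C,c,\lambda_0)$. Meanwhile compute $c^+=$ **Estimate**$(C,n,\theta,H,|I|,c,\lambda_1)$, with $H_i=\sum_{t\in I_1}f_i^t$.
7. Run **Learn**$(I_2,C,c^+,\lambda_2)$.

---

A separate learner covers the short interval $I_0$ while the lesson of $I_1$ is being computed. Learn calls at depth $k$ transmit only in rounds congruent to $k$ modulo $\ell$, so each node sends at most one message per round.

For convex losses, we run **Learn**$([1,T],\mathcal V,0,\sqrt{2\Gamma T})$.

For strongly convex losses, we rescale so that the modulus is $4$ (see the proof of Theorem 1). Let $t_k=2^k\Lambda$, $E_0=[1,t_0]$, and $E_k=(t_{k-1},t_k]$, with the epochs truncated at $T$. Nodes play $0$ in $E_0$ and $E_1$. For each $k\ge2$:

- Split $\mathcal V$ as in step 2 with $n=2^{k-1}$. In each part $C$, draw weights $\theta$, starting a new chain with population $\mathcal V$.
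- During $E_{k-1}$, in rounds congruent to $-1$ modulo $\ell$, compute $c_k=$ **Estimate**$(C,n,\theta,H,5t_{k-2},0,4t_{k-2})$. Here $H_i(x)=\sum_{t\le t_{k-2}}(f_i^t(x)-2\|x\|^2)$.
- Run **Learn**$(E_k,C,c_k,t_{k-1}/4)$, continuing that chain.

### 2.2 Regret bounds

**Assumption 4.** *$\mathcal K$ is closed and convex, with diameter at most $D$. Every $f_i^t$ is convex and $G$-Lipschitz on $\mathcal K$.*

**Assumption 5.** *Every $f_i^t$ is $\mu$-strongly convex on $\mathcal K$.*

**Theorem 1.** *Under Assumptions 1–4, each of the following bounds holds for DC-DORP with probability at least $1-\varepsilon$, simultaneously for all $j\in\mathcal V$.*

*(i) (Convex case)*
$$
\mathrm R(j,T)\le NGD\sqrt{2\Gamma T}=O\big(NGD\sqrt{T/\omega}\,\ln^{13}(NdT/\varepsilon)\big).
$$

*(ii) (Strongly convex case) If Assumption 5 also holds, then*
$$
\mathrm R(j,T)\le 20NG^2\Gamma\ell/\mu=O\Big(\frac{NG^2}{\mu\omega}\ln^{26}(NdT/\varepsilon)\Big).
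$$

The proof has three parts. First, a subtree of height less than $n$ solves an $n$-regular problem in $O(Jn)$ slots without revealing its internal arrangement. Second, a subtree of $n$ nodes therefore remains a valid sample, and it estimates (4) to within $\tilde O(L/(\lambda\sqrt n))$. Third, the time recursion pays only for the square of this error. The factor $1/n$ cancels the delay of order $n$ at every scale. Appendix B gives the details.

The theorem has the following consequences.

- On a ring, $\delta=\Theta(N^{-2})$. The bounds improve on [4] by factors $\sqrt N$ and $N$, up to logarithms.
- A spanning tree receives the same guarantee as a complete graph, with a factor $N/2$ fewer links.
- There is no additive network term, so the bounds apply even when $T$ is smaller than the diameter.

## 3 Open-loop Compression

Difference compression requires the sender to see $Q(y)$. We now remove this requirement. Each node shares random bits with its neighbors. Given the input of the compressor and the past, its output is assumed independent of the shared bits of the current round.

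---

**Algorithm 3** Open-loop slot

1. Quantize each coordinate of $y\in[-Z^3,Z^3]^d$ uniformly with $2m$ bits. Write each of the $2m$ bit planes as a unit vector $x\in\{\pm d^{-1/2}\}^d$.
2. For each plane and each $k=1,\dots,\lceil16m/\omega\rceil$, draw a shared Haar-distributed orthogonal matrix $U_k$ and broadcast $Q(U_kx)$.
3. A receiver projects the $k$-th message onto the unit ball and multiplies it by $U_k^\top$, obtaining $w_k$. It decodes the plane from the coordinate signs of $\sum_kw_k$.

---

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. Use the slots of Algorithm 3, with $r=2m\lceil16m/\omega\rceil$ in (2).*

*(i) (Random placement) Under Assumption 3, the bounds of Theorem 1 in terms of $\Gamma$ remain valid, now with $\Gamma=O(\ell^{27}/\omega)$.*

*(ii) (Arbitrary placement) If $\mathcal G$ has diameter $\Delta$, there is an algorithm with $\max_j\mathrm R(j,T)=O(NGD\ell^2\sqrt{\Delta T/\omega})$ with probability at least $1-\varepsilon$.*

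On a ring, $\Delta=\Theta(\delta^{-1/2})$, so part (ii) matches the lower bound of [2] up to logarithms. Every vector compressed by Algorithm 3 has norm one. Thus a biased compressor needs neither error feedback nor inputs that tend to zero.

## 4 Lower Bounds

Random placement does not remove the cost of compression. Consider the random gossip compressor, which returns its input with probability $\omega$ and returns zero otherwise. Let all nodes share one such coin in each round, as Assumption 2 permits.

**Theorem 3.** *Fix any connected graph, any node $j$, any $T\ge1/\omega$, and the compressor above. For a suitable ball $\mathcal K$ and every algorithm, there are streams for which the following hold under random placement.*

*(i) (Convex case) If $d\ge2\omega T$, then $\mathbb E\,\mathrm R(j,T)\ge NGD\sqrt{T/\omega}/64$.*

*(ii) (Strongly convex case) For every $d$, $\mathbb E\,\mathrm R(j,T)\ge NG^2/(4096\mu\omega)$.*

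*If nodes have independent coins, the same statements hold with $\omega$ replaced by $\min\{1,\omega\deg(j)\}$.*

## 5 Conclusions

Under random placement, the minimax regret of DOCO with compression is the same on all connected graphs, up to logarithmic factors. It can be attained without feeding back compression errors.

The improvement is asymptotic. The constants and logarithmic exponents are too large for practical use, and we report no experiments. DC-DORP also needs a known graph, an oblivious adversary, and access to stored losses. It remains open whether these rates are attainable from one gradient per round, and what the corresponding rates are under bandit feedback.

## A Basic Inequalities

The following facts are standard.

**Fact 1.** *If $x$ minimizes a $\lambda$-strongly convex $\Phi$ on $\mathcal K$, then $\Phi(u)\ge\Phi(x)+\frac\lambda2\|u-x\|^2$ for $u\in\mathcal K$. If $\Phi,\Psi$ are also differentiable and $x'$ minimizes $\Phi+\Psi$ on $\mathcal K$, then $\|x-x'\|\le\|\nabla\Psi(x')\|/\lambda$. In particular, $\mathrm{prox}(\varphi,\cdot)$ is nonexpansive.*

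**Fact 2.** *If $\varphi$ is convex and $h$-smooth on $\mathbb R^d$, then $\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le h\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle$.*

**Fact 3** (Moreau smoothing). *The function $h_i$ in (3) is convex, $L$-Lipschitz, and $\lambda n/(4m)$-smooth. On $\mathcal K$, it satisfies $0\le H_i-h_i\le2mL^2/(\lambda n)$.*

**Fact 4** (Vector Bernstein inequality [19]). *Let $X_i\in\mathbb R^d$ be independent and centered, with $\|X_i\|\le a$ and $\sum_i\mathbb E\|X_i\|^2\le s^2$. Then $\mathbb P(\|\sum_iX_i\|\ge t)\le2\exp(-t^2/(2s^2+2at/3))$.*

**Fact 5.** *If $\xi$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb Ee^{\langle y,\xi\rangle}\le e^{\|y\|^2/(2k)}$.*

## B Proofs of Section 2

We choose $Z_0$ so that $\ell\ge10$ and each fixed polynomial in $\ell$ used below is at most $\sqrt Z$. The schedule of calls is deterministic. We index the selection coins by the streams whose nodes toss them. Indexed in this way, they are still independent of each other and of the placement.

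A slot *fails* if its input has norm at most $Z^3$ and its error exceeds $2^{-m}$.

**Lemma 1.** *Each slot fails with probability at most $2^{-m}$.*

*Proof.* Assumption 2 gives $\mathbb E\|y-\hat y\|^2\le(1-\omega)^r\|y\|^2$. By Markov's inequality, the failure probability is at most $4^mZ^6e^{-3m}\le2^{-m}$. $\square$

**Lemma 2.** *A tree with at least $n$ nodes can be partitioned into rooted subtrees of size at least $n$ and height less than $n$.*

*Proof.* Root the tree. Repeatedly remove the subtree of a deepest node whose subtree has at least $n$ nodes. The subtree of each of its children has fewer than $n$ nodes, so the removed piece has height less than $n$. Any remainder has fewer than $n$ nodes and is adjacent to the root of the last piece. Attach it there, keeping that root. $\square$

For a chain with population $U$, let $\mathbb P^\circ$ be the auxiliary law under which each stream of $U$ goes independently to a uniformly random node of $U$. A stream is selected in draw $e$ if it lands in $A_e$ and its $e$-th coin succeeds.

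**Lemma 3.** *Suppose the streams are uniformly arranged on $U$, and the chain has $k$ distinct sets.*

*(i) $1/p_{i,e}\le4m|U|/|A_e|$.*

*(ii) Under $\mathbb P^\circ$, given all earlier indicators, the $b_{i,e}$ are independent Bernoulli variables with means $p_{i,e}$.*

*(iii) Every event $E$ determined by the indicators and the rounding shifts satisfies $\mathbb P(E)\le(N+1)^k\,\mathbb P^\circ(E)$.*

*Proof.* (i) Put $p=1/(2m)$. A history with $s$ selections has probability at most $p^s$. Since the sets are nested, the probability of this history followed by selection in draw $e$ is
$$
\frac{|A_e|}{|U|}p^{s+1}(1-p)^{e-1-s}\ge\frac{|A_e|}{2|U|}p^{s+1}.
$$
Dividing gives the claim.

(ii) Under $\mathbb P^\circ$, the indicator sequences of different streams are independent.

(iii) The sets cut $U$ into at most $k+1$ cells. Under $\mathbb P^\circ$, the cell counts are multinomial and take at most $(N+1)^k$ values. Their mean is the vector of cell sizes, which is integral and hence a mode. It therefore has probability at least $(N+1)^{-k}$. Conditionally on it, the assignment of streams to cells has its true law. $\square$

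The next lemma analyzes one iteration of Step.

**Lemma 4.** *Let the $\varphi_i$ be convex and $h$-smooth. Put $x^*=\mathrm{prox}(\varphi,c)$, $g_i(x)=\nabla\varphi_i(x)-\nabla\varphi_i(x^*)$, and $Y(x)=\sum_i\|g_i(x)\|^2$. Let $\theta_i=b_i/p_i$, where the $b_i$ are independent Bernoulli variables with means $p_i\ge8h$. For fixed $z$, define*
$$
x^+=\mathrm{prox}\Big((\theta_i\varphi_i)_i,\ c-\sum_i(1-\theta_i)\nabla\varphi_i(z)\Big).
$$
*Then $\mathbb E\|x^+-x^*\|^2\le Y(z)/(8h)$ and $\mathbb EY(x^+)\le Y(z)/8$.*

*Proof.* Let $\xi=\sum_i(\theta_i-1)g_i(z)$. Independence gives $\mathbb E\|\xi\|^2\le Y(z)/(8h)$. Adding the optimality conditions of $x^+$ and $x^*$ yields
$$
\Big\langle\sum_i\theta_ig_i(x^+)+x^+-x^*-\xi,\ x^+-x^*\Big\rangle\le0.
$$
By Fact 2,
$$
\|x^+-x^*\|^2+\frac1h\sum_i\theta_i\|g_i(x^+)\|^2\le\|\xi\|\,\|x^+-x^*\|.
$$
This proves the first claim. It also gives
$$
\mathbb E\sum_i\theta_i\|g_i(x^+)\|^2\le\frac h4\,\mathbb E\|\xi\|^2\le\frac{Y(z)}{32}. \tag{5}
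$$

Let $x^{i,1}$ and $x^{i,0}$ be the values of $x^+$ when $b_i$ is set to $1$ and to $0$. Their objectives differ by $(\varphi_i-\langle\nabla\varphi_i(z),\cdot\rangle)/p_i$, up to a constant. Fact 1 gives
$$
\|x^{i,1}-x^{i,0}\|\le\|g_i(x^{i,1})-g_i(z)\|/p_i.
$$
By smoothness, for either value of $b_i$,
$$
\|g_i(x^+)\|^2\le\Big(\tfrac98\|g_i(x^{i,1})\|+\tfrac18\|g_i(z)\|\Big)^2\le3\|g_i(x^{i,1})\|^2+\tfrac1{32}\|g_i(z)\|^2.
$$
Since $x^{i,1}$ is independent of $b_i$, we have $\mathbb E\|g_i(x^{i,1})\|^2=\mathbb E\,\theta_i\|g_i(x^+)\|^2$. Sum over $i$ and apply (5). $\square$

**Lemma 5.** *Suppose every Step call in step 2 of Prox returns its proximal point to within $\gamma'$, where $\gamma'\ge e^{-m}$. Then the final $x$ is within $5B\gamma'$ of $x^*=\mathrm{prox}(\varphi,c)$.*

*Proof.* Let $\Phi$ be the objective defining $x^*$. Its envelope
$$
M(y)=\min_{x\in\mathcal K}\Big\{\frac{\Phi(x)}{B-1}+\frac12\|x-y\|^2\Big\}
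$$
is $1$-smooth and $q^2$-strongly convex, with minimizer $x^*$. The exact answer of Step is $y-g$, where $g=\nabla M(y)$.

Put $W=2(M(x)-M(x^*))+q^2\|v-x^*\|^2$. After an exact step, the new value of $v$ is $v'=w-g/q$, where $w=(1-q)v+qy$. We have
$$
\begin{aligned}
2M(x')&\le2M(y)-\|g\|^2,\\
M(y)&\le(1-q)M(x)+qM(x^*)+\langle g,\,y-(1-q)x-qx^*\rangle-\tfrac{q^3}2\|y-x^*\|^2,\\
q^2\|v'-x^*\|^2&\le q^2(1-q)\|v-x^*\|^2+q^3\|y-x^*\|^2-2q\langle g,w-x^*\rangle+\|g\|^2.
\end{aligned}
$$
Since $y-(1-q)x=qw$, these inequalities combine to $W'\le(1-q)W$.

The function $\sqrt{2(M-M(x^*))}$ is $1$-Lipschitz, because $\|\nabla M\|^2\le2(M-M(x^*))$. An error $\gamma'$ in $x'$ moves $v'$ by $\gamma'/q$, so it changes $\sqrt{W'}$ by at most $\sqrt2\gamma'$. Initially $W\le2$. After $2m/q$ iterations,
$$
q\|x-x^*\|\le\sqrt W\le\sqrt2e^{-m}+2\sqrt2\gamma'/q,
$$
which proves the claim. $\square$

Define the *ideal output* of Prox to be $\mathrm{Round}_\gamma(\mathrm{prox}(\varphi,\mathrm{Round}_\gamma c))$, and that of Step to be $\mathrm{Round}_\gamma(\mathrm{prox}(\varphi,c))$. Both use the same shifts as the real call. Both lie within $\gamma$ of $\mathrm{prox}(\varphi,c)$.

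**Lemma 6.** *Let $A$ have height less than $n\le Z$, and let $\varphi$ be $n$-regular. Suppose that, given the set of streams on $A$, their functions, and $c$, these streams are uniformly arranged on $A$. Then **Prox**$(A,n,\varphi,c,1/Z)$ takes at most $3Jn$ slots. Moreover, outside an event of probability $1/Z$, it returns its ideal output whenever no slot fails and the root's copy of $c$ has error at most $Z^{-7}$.*

*Proof.* *Regularity.* Inside Step, the functions are $h$-smooth with $h=n/(B|A|)$. If $A'\ne A$, Lemma 3(i) gives
$$
h/p_{i,e}\le4mn/(Bn')\le1/8. \tag{6}
$$
Hence $(\theta_i\varphi_i)_{i\in A'}$ is $n'$-regular. This also holds when $A'=A$, since the weights are then $1$.

As $n'\le\lceil n/2\rceil$ and $|A'|\le n'$, the recursion ends after at most $\ell$ nested Prox calls. Every precision parameter is therefore at least $Z^{-1-20\ell}\ge2^{-21\ell^2}$.

*Time.* Let $S(n)$ be the largest number of slots used by Prox when $|A|\le n$. Then $S(1)=0$ and $S(n)\le J(2(n-1)+S(n'))$. We claim that $S(n)\le4J(n-1)$. Since $B=128Jm$, induction gives
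$$
S(n')\le4J\cdot32mn/B=n\le2(n-1)\qquad(n\ge2),
$$
which proves the claim. The outermost call thus takes at most $J(2n+n)$ slots. Each iteration of Step uses at least two slots and makes one Prox call. There are consequently at most $1+3Jn\le Z^2$ calls in total.

*Ideal runs.* The ideal run of a call executes its body with exact communication, replacing the result of each subcall by its ideal output. This defines ideal inputs for all calls, from the top down. A call with precision $\gamma$ is *good* if:

- (a) in its ideal run, the vector it finally rounds is within $\gamma Z^{-6}$ of the proximal point appearing in its ideal output;
- (b) each vector rounded in the definition of its ideal output is more than $\gamma Z^{-6}$ from the boundary of its grid cell.

Suppose all calls are good and no slot fails. We show, in order of execution, that real and ideal outputs agree. As long as they have agreed, all transmitted vectors have norm at most $Z^3$. Copies of $z$ have error at most $N2^{-m}$. The smoothness constants of the terms of $c'$ sum to at most $2Z$. The gathered $c'$ therefore has error at most $3Z^2\,2^{-m}$, which is below $\gamma Z^{-6}$ for every precision in use.

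By (b), the first rounding of each Prox call erases this error. By (a) and (b), the last rounding of each call then produces its ideal output.

*Uniformity.* We claim that, given the ideal input of any call, the streams are uniformly arranged on its node set. This holds at the top by hypothesis.

The ideal input of a Step call is a function of its parent's ideal input and of shifts. In particular, it does not depend on the samples used by earlier Step calls.

The ideal input of a Prox call on $A'$ is a function of its parent's ideal input, the set of streams on $A'$, coins, and shifts. Conditioning on all of these leaves the arrangement within $A'$ uniform. This proves the claim.

*Probability of being good.* Each shift is independent of the vector it rounds. A union bound over coordinates shows that (b) fails with probability at most $4d^{3/2}Z^{-6}\le Z^{-4}$.

Put $\gamma'=\gamma Z^{-10}$. For Prox, (a) always holds by Lemma 5. For Step with $A'=A$, it holds because $c'=c$.

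Consider Step with $A'\ne A$, and condition on its ideal input. Let $z_k$ be its ideal iterates. By (6) and Lemma 3(ii), Lemma 4 applies to each iteration under $\mathbb P^\circ$. Allowing for rounding,
$$
\mathbb E^\circ Y(z_{k+1})\le\tfrac14\mathbb E^\circ Y(z_k)+2Nh^2\gamma'^2,\qquad Y(z_0)\le Nh^2.
$$
Thus $\mathbb E^\circ Y(z_{m-1})\le Nh^2(4^{1-m}+3\gamma'^2)\le4Nh^2\gamma'^2$. The first claim of Lemma 4 now gives
$$
\mathbb E^\circ\|z_m-x^*\|^2\le3N\gamma'^2.
$$
By Markov's inequality and Lemma 3(iii) with one distinct set, (a) fails with probability at most $3N(N+1)Z^{-8}\le Z^{-4}$.

A union bound over at most $Z^2$ calls completes the proof. $\square$

From now on, the centers in Learn denote their ideal values, defined recursively by the ideal outputs of Prox. By (3), each center is a function of shifts and of the earlier indicators in its own chain.

**Lemma 7.** *Consider an Estimate call with $n\le Z$ and $\sqrt n/Z\le L/\lambda\le Z/(4m)$. Suppose $C$ has height less than $n$, and either $|C|\ge n$ or $C=\mathcal V$. Then Lemma 6 applies to its Prox call. With probability at least $1-1/Z$, the ideal output satisfies*
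$$
\|c^+-c^\circ\|\le\frac{7m^2L}{\lambda\sqrt n}. \tag{7}
$$

*Proof.* Lemma 3(i) gives $\theta_i\le4mN/|C|$, so $\varphi$ is $n$-regular by Fact 3. The input is determined by coins, shifts, and the sets of streams on $C$ and on its enclosing subtrees. Given these, the arrangement within $C$ is uniform. Hence Lemma 6 applies.

Let $c^*$ solve (4) with $h_i$ in place of $H_i$. Facts 1 and 3 give
$$
\|c^*-c^\circ\|\le\frac{2\sqrt mL}{\lambda\sqrt n},\qquad
\|\mathrm{prox}(\varphi,c)-c^*\|\le\frac L\lambda\Big\|\sum_{i=1}^NX_i\Big\|,\qquad X_i=\frac{(\theta_i-1)\nabla h_i(c^*)}{NL}.
$$
If $C=\mathcal V$, the sum is zero. Otherwise, work under $\mathbb P^\circ$ and condition on the earlier indicators and shifts, which fix $c^*$. The $X_i$ are then independent and centered, with $\|X_i\|\le4m/n$ and $\sum_i\mathbb E^\circ\|X_i\|^2\le4m/n$.

The chain has at most $\ell$ sets. Fact 4 and Lemma 3(iii) yield
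$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge\frac{6m^2}{\sqrt n}\Big)\le2e^{-m}(N+1)^\ell\le1/Z.
$$
Rounding adds at most $1/Z\le L/(\lambda\sqrt n)$, and (7) follows. $\square$

Write $F_t=\frac1N\sum_if_i^t$ and $F_I=\sum_{t\in I}F_t$. Let $\mathcal S$ be the event that no slot fails and that no Estimate call falls in the exceptional events of Lemmas 6 and 7.

**Lemma 8.** *Consider an outermost call **Learn**$(I,C,c,\lambda)$ of DC-DORP with $\lambda\le Z$ and $|I|/\lambda\le4T$. All Estimate calls inside it satisfy the hypotheses of Lemma 7 and finish on time. On $\mathcal S$, for all $j\in C$ and $u\in\mathcal K$,*
$$
\sum_{t\in I}F_t(x_j^t)\le F_I(u)+\frac\lambda2\|u-c\|^2+\frac{\Gamma|I|}\lambda. \tag{8}
$$

*Proof.* Each child interval has at most half the length of its parent. There are therefore fewer than $\ell$ depths. Also,
$$
\sum_{k=0}^2\frac{|I_k|}{\lambda_k}\le\Big(\frac2\ell+(1-1/\ell)^{-2}\Big)\frac{|I|}\lambda\le\Big(1+\frac5\ell\Big)\frac{|I|}\lambda. \tag{9}
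$$
Every descendant call thus has $\lambda\le Z$ and $|I|/\lambda\le4e^5T$, which gives the numerical hypotheses of Lemma 7. The parameter $n$ does not increase down the recursion, so $|C|<n$ can occur only when $C=\mathcal V$. In that case the height is also less than $n$.

Estimate needs at most $3Jn+n\le4Jn$ slots. Its residue class contains at least $n\Lambda/\ell^3=4Jrn$ rounds of $I_0$, so it finishes on time.

On $\mathcal S$, induction in time shows that every Estimate call computes its ideal output. Every broadcast copy of a center then has error at most $N2^{-m}\le Z^{-7}$, as Lemma 6 requires for the next call.

Fix $j$. For each call involving $j$, define
$$
\mathrm{ex}(I)=\max_{u\in\mathcal K}\Big\{\sum_{t\in I}F_t(x_j^t)-F_I(u)-\frac\lambda2\|u-c\|^2\Big\}.
$$
At a leaf, $\|x_j^t-u\|\le\|c-u\|+1/Z$. Hence
$$
\mathrm{ex}(I)\le\frac{|I|^2}{2\lambda}+\frac{|I|}Z\le\frac{2\Lambda|I|}\lambda.
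$$

At an internal call, compare with $c^\circ$ on $I_1$. By Fact 1, for every $u\in\mathcal K$,
$$
\sum_{t\in I_1}F_t(x_j^t)\le F_{I_1}(u)+\frac{\lambda_1}2\|u-c\|^2-\frac{\lambda_1}2\|u-c^\circ\|^2+\mathrm{ex}(I_1).
$$
On $I_0$ and $I_2$, compare with $u$. Young's inequality gives
$$
\lambda_2\|u-c^+\|^2\le\lambda_1\|u-c^\circ\|^2+\ell\lambda_1\|c^+-c^\circ\|^2.
$$
Add the three bounds, and use $\lambda_0+\lambda_1=\lambda$, inequality (7), and $|I|/n\le2\Lambda$. This gives
$$
\mathrm{ex}(I)\le\sum_{k=0}^2\mathrm{ex}(I_k)+60m^4\ell\Lambda\,\frac{|I|}\lambda.
$$
By (9), the sum of $|I|/\lambda$ at any depth is at most $e^5$ times its outermost value. Summing over the depths proves (8). $\square$

**Proof of Theorem 1**

There are at most $NT$ transmissions and at most $2NT$ Estimate calls. Once their hypotheses are checked below, Lemmas 1, 6 and 7 give $\mathbb P(\mathcal S)\ge1-5NT/Z\ge1-\varepsilon$. We work on $\mathcal S$.

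(i) If $\Gamma>T$, the bound follows from $\mathrm R(j,T)\le NT$. Otherwise, Lemma 8 applies with $\lambda=\sqrt{2\Gamma T}$ and gives
$$
\mathrm R(j,T)\le N(\lambda/2+\Gamma T/\lambda)=N\sqrt{2\Gamma T}.
$$
Undoing the scaling multiplies this by $GD$.

(ii) Strong convexity at the midpoint of $x,y\in\mathcal K$ gives $\mu\|x-y\|^2/8\le G\|x-y\|/2$. We may therefore take $D=4G/\mu$, so that $\mu=4$ after scaling.

Let $u_k$ minimize $F_{E_0\cup\dots\cup E_k}$ on $\mathcal K$. Applying Fact 1 to successive epochs and summing gives
$$
\sum_{k\ge0}F_{E_k}(u_k)+\sum_{k\ge1}2t_{k-1}\|u_k-u_{k-1}\|^2\le\min_{\mathcal K}F_{[1,T]}. \tag{10}
$$

The functions used to compute $c_k$ are convex and $5t_{k-2}$-Lipschitz, and the target (4) is $u_{k-2}$. Here $L/\lambda=5/4$, so Lemma 7 applies. The epoch $E_{k-1}$ has $n\Lambda/2$ rounds, which suffices for $4Jn$ slots in one residue class. Thus $\|c_k-u_{k-2}\|^2\le81m^4/n$, where $n=t_{k-1}/\Lambda$.

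Apply (8) on $E_k$ with $u=u_k$ and $\lambda=t_{k-1}/4$:
$$
\sum_{t\in E_k}F_t(x_j^t)\le F_{E_k}(u_k)+\tfrac38t_{k-1}\big(\|u_k-u_{k-1}\|^2+\|u_{k-1}-u_{k-2}\|^2\big)+31m^4\Lambda+4\Gamma.
$$
After summation, the coefficient of $\|u_k-u_{k-1}\|^2$ is at most $\frac98t_{k-1}$, which (10) absorbs. Each of the first two epochs contributes at most $\Lambda$. There are at most $\ell$ epochs, so $\mathrm R(j,T)\le5N\Gamma\ell$. Multiplying by $GD=4G^2/\mu$ finishes the proof. $\square$

## C Proofs of Section 3

**Lemma 9.** *Each slot of Algorithm 3 fails with probability at most $2^{-m}$.*

*Proof.* The quantization error is at most $2\sqrt dZ^3\,2^{-2m}\le2^{-m}$. It therefore suffices to decode every bit correctly.

Fix a plane $x$ and condition on the past. Given $U_kx$ and $Q(U_kx)$, the matrix $U_k$ is uniform among the orthogonal matrices that take this value at $x$. Hence $w_k=ax+b\xi$, where $\xi$ is uniform on the unit sphere of $x^\perp$ and independent of $(a,b)$. When $d=1$, take $b=0$.

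We have $a^2+b^2\le1$. Projection onto the unit ball does not increase the distance to $U_kx$, so Assumption 2 gives
$$
\mathbb E[a^2+b^2-2a]\le-\omega.
$$

Fix a coordinate $i$ and put $X_k=d\,x_iw_{k,i}=a+b\,d\,x_i\xi_i$. The projection of the $i$-th basis vector onto $x^\perp$ has squared norm $(d-1)/d$. Using Fact 5, and then $e^s\le1+s+s^2$ for $|s|\le1$,
$$
\mathbb Ee^{-X_k/4}\le\mathbb Ee^{-a/4+b^2/32}\le1+\tfrac18\mathbb E[a^2+b^2-2a]\le1-\omega/8.
$$
Iterating this conditional bound gives $\mathbb P(\sum_kX_k\le0)\le e^{-2m}$. A union bound over the $2md$ bits proves the lemma. $\square$

**Proof of Theorem 2**

(i) Appendix B uses slots only through their length and Lemma 1. Replace Lemma 1 by Lemma 9.

(ii) Normalize $G=D=1$ and take a spanning tree of height at most $\Delta$. Use blocks of $L=2\Delta r$ rounds. The claim is trivial if $L\ge T$, so assume $L<T$ and set $\eta=1/\sqrt{LT}$.

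In each round, each node takes a subgradient $g_i^t$ of norm at most one at its own decision. Let $\bar g_b$ be the sum of these over all nodes and all rounds of block $b$, divided by $N$. Let $y_b$ be the projection of $-\eta\sum_{b'\le b}\bar g_{b'}$ onto $\mathcal K$.

During block $b+1$, the root gathers $N\bar g_b$ and broadcasts its approximation of $y_b$. Nodes play the projections of their copies in block $b+2$, and they play $0$ in the first two blocks.

With probability at least $1-\varepsilon$, no slot fails. Every decision in block $b$ is then within $(T+N)2^{-m}\le\eta L$ of $y_{b-2}$, and hence within $3\eta L$ of $y_b$. Therefore, for $u\in\mathcal K$,
$$
f_i^t(x_j^t)-f_i^t(u)\le5\eta L+\langle g_i^t,y_b-u\rangle.
$$
The be-the-leader inequality gives $\sum_b\langle\bar g_b,y_b-u\rangle\le1/(2\eta)$. Thus $\mathrm R(j,T)\le6N\sqrt{LT}$, with $L=O(\Delta\ell^4/\omega)$. $\square$

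## D Proofs of Section 4

**Proof of Theorem 3**

We use random streams that are independent of the placement. Averaging then gives a fixed choice. Put $L=\lceil1/(2\omega)\rceil\le T$.

(i) Let $M=\lfloor T/L\rfloor\le d$ and $a=D/(2\sqrt M)$. Let $\mathcal K$ be the ball of radius $D/2$. Draw independent uniform signs $s_k$ and fair bits $b_{i,k}$. In the $k$-th block of $L$ rounds, stream $i$ has loss
$$
G\,b_{i,k}\,|x_k-as_k|.
$$
Any remaining rounds have zero loss. All losses are nonnegative, and they vanish at $a(s_1,\dots,s_M,0,\dots,0)\in\mathcal K$.

Fix a round of block $k$. Consider the event that the stream at $j$ has bit zero and that all earlier messages of this block were erased. It has probability at least $\frac12(1-\omega(L-1))\ge\frac14$.

On this event, the decision of $j$ is independent of $s_k$ and of the other bits of the block. Its expected global loss is then at least $(N-1)Ga/2\ge NGa/4$. Since $ML\ge T/2$,
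$$
\mathbb E\,\mathrm R(j,T)\ge\frac{MLNGa}{16}\ge\frac{NGD}{64}\sqrt{T/\omega}.
$$

(ii) Let $\mathcal K$ be the ball of radius $a=G/(32\mu)$, and put $u=(as_1,0,\dots,0)$. In the first $L$ rounds, stream $i$ has loss
$$
\tfrac G2\,b_{i,1}|x_1-as_1|+\tfrac\mu2\|x\|^2.
$$
Afterwards it has loss $\frac\mu2\|x-u\|^2$. These losses are $G$-Lipschitz and $\mu$-strongly convex on $\mathcal K$.

By the argument in (i), the expected total loss of $j$ is at least $NLGa/32$. The total loss of $u$ is $NL\mu a^2/2=NLGa/64$. The difference is at least $NG^2/(4096\mu\omega)$.

With independent coins, the probability that any message reaches $j$ in a given round is at most $\min\{1,\omega\deg(j)\}$. Both arguments apply with this number in place of $\omega$. $\square$
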